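# Self-Regularization of the Iterative Bayesian Update under Geometric and Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Bayesian update (IBU) reconstructs a distribution from locally obfuscated data by maximizing the likelihood, and its limit often gives probability zero to many cells. We determine how many cells survive, with high probability and up to logarithmic factors. In our setting, $n$ users in a bounded region each send one report with additive geometric or Laplace noise, at privacy levels in a fixed range. The domain is any compact subset of the line, or a grid with at most $n$ cells in higher dimension. For every original distribution, the size of the support is given by an explicit count of dyadic cubes. Up to a logarithm, this count is also the value of the best trade-off between support size and approximation error. For a distribution spread evenly over $k$ cells and geometric noise, it is of order $\min\{k,n^{1/5}\}$ on the line and $\min\{k,n^{1/4}\}$ in the plane. The size of the support also bounds the Hellinger error of the fitted output distribution.

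## I. Introduction

In the local model of privacy, nobody is trusted with the users' data. Each user perturbs her own value, and the collector must recover the statistics of the population from the noisy reports. For numbers and locations, the standard perturbations are the geometric and Laplace mechanisms [1], [2]. A standard reconstruction method is the iterative Bayesian update (IBU) [3], [4], which converges to a maximum likelihood estimator (MLE).

ElSalamouny and Palamidessi [5] pointed out that this MLE can lie on the boundary of the probability simplex. They gave two reasons: the original distribution may have empty cells, and the MLE may empty cells that are in fact populated. They then studied the convergence of the IBU in this situation. Their work leaves open what the limit looks like. How many cells survive, and how does their number depend on the population?

The classical bound is that some MLE has at most $n$ support points [6]. For Laplace noise on the line, these lie among the reports, projected onto the domain [7]. For Gaussian noise much more is known. Polyanskiy and Wu [8] proved an $O(\log n)$ bound on the line and called the phenomenon *self-regularization*, and Han, Shen and Wu [9] treated all dimensions. These results concern an analytic noise density. Geometric and Laplace noise have a corner at the origin, so every report creates a possible peak in the gradient of the likelihood. To our knowledge, the growth rate of the support was not known for them, even on the line.

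We find this rate for every original distribution $\theta$. Scale the region to the unit cube in dimension $d$, and call a dyadic cube $Q$ of side $\ell$ *heavy* if
$$n\,\theta(Q)^2\,\ell^{\,d+2}\ge 1 .$$
In the setting of the abstract, the number of support points of every MLE equals, with high probability and up to logarithmic factors, the number of heavy cubes.

The difficult direction is the upper bound. All support points are global maximizers of one random function, so a large support means many exact ties. We show that resampling a small fraction of the users can shift the tied values independently of each other, at a controlled cost in the law of the data. Many simultaneous ties are therefore improbable, and the argument can be iterated across scales.

### A. Contributions

- We determine the support size of the MLE up to logarithmic factors, for every original distribution, under additive geometric or Laplace noise. Users may choose different privacy levels in a fixed range. For $d\ge2$ and grids with more than $n$ cells, we count the support at resolution about $(\log n/n)^{1/d}$.
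- We prove this for a class of noises defined by three conditions, and for the ordinary MLE, with no penalty or random reweighting.
- We show that the support size matches the best trade-off between size and approximation error, and that it bounds the error on the output distribution, both up to logarithmic factors.
- For geometric noise and evenly spread distributions, we locate the grid size at which the total variation error passes from near $0$ to near $1$.

### B. Structure of the paper

Section II fixes the model. Section III shows that some assumption on the mechanism is needed. Section IV states the general results, and Section V applies them to the geometric and Laplace mechanisms. Section VI discusses related work and Section VII concludes. The proofs are in the appendix.

## II. Preliminaries

### A. Local privacy model

The space of reports $\mathcal Z$ is one of the following:

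- the lattice $s\mathbb Z^d$ with $0<s\le1$, where $\mu$ denotes $s^d$ times the counting measure;
- $\mathbb R^d$, where $\mu$ denotes the Lebesgue measure and we set $s=0$.

The space of secrets $\mathcal X$ is a nonempty compact subset of $\mathcal Z\cap[0,1)^d$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The symbol $\operatorname{dist}$ denotes the distance in maximum norm, *capped at 1*.

The secrets $X^1,\dots,X^n$ are i.i.d. with distribution $\theta$ on $\mathcal X$. User $i$ adds independent noise with a known $\mu$-density $K_i$ and reports the result $Z^i$. If the secret has distribution $\phi$, the report has density
$$p_i^\phi(z)=\int K_i(z-x)\,d\phi(x).$$
The density $K(y)\propto e^{-\epsilon\|y\|}$ gives the *geometric mechanism* if $s>0$ and the *Laplace mechanism* if $s=0$.

We compare distributions through the total squared Hellinger distance of their outputs,
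$$\mathcal E(\theta,\phi)=\sum_{i=1}^n\int\Big(\sqrt{p_i^\theta}-\sqrt{p_i^\phi}\Big)^2d\mu .$$

### B. Maximum likelihood estimators and the IBU

An MLE is a distribution $\hat\theta$ on $\mathcal X$ that maximizes $L(\phi)=\sum_i\log p_i^\phi(Z^i)$. Define
$$F_\phi(x)=\sum_{i=1}^n\frac{K_i(Z^i-x)}{p_i^\phi(Z^i)} .$$
For finite $\mathcal X$, the IBU is the iteration $\theta^{t+1}_x=\theta^t_xF_{\theta^t}(x)/n$. From a fully supported start it converges to an MLE [10] (see also [5]). Our results hold for all MLEs simultaneously, so they apply to this limit.

Differentiating $L$ at $\hat\theta$ toward a point mass gives $F_{\hat\theta}\le n$. Since $\int F_{\hat\theta}\,d\hat\theta=n$, we obtain the well-known condition [6]
$$F_{\hat\theta}\le n\ \text{ on }\mathcal X,\qquad F_{\hat\theta}=n\quad\hat\theta\text{-almost everywhere.}\tag{1}$$

### C. Cubes

Let $2^{-J}$ be the largest power of two not exceeding $\max\{s,(\log n/n)^{1/d}\}$. A *cube* is a half-open dyadic subcube of $[0,1)^d$ of side $2^{-j}$, where its *level* $j$ is between $0$ and $J$. The cubes of level $J$ are the *finest* ones.

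**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\ell_Q$ | side of the cube $Q$ |
| $N_Q=n\ell_Q^d$ | scale of the number of reports near $Q$ |
| $\sigma_Q=\ell_Q^a\sqrt{N_Q}$ | scale of the local fluctuations of $F_\phi$, for noise of order $a$ |
| $\ell_j,N_j,\sigma_j$ | the same quantities for a cube of level $j$ |
| $\gamma=a+d/2$ | the exponent in $\sigma_j=\sqrt n\,2^{-\gamma j}$ |
| $\omega_Q(z)$ | the weight $(1+\operatorname{dist}(z,Q)/\ell_Q)^{-(d+1)}$ |
| $3Q,\ 5Q$ | concentric dilates of $Q$ |
| $m(\phi)$ | number of finest cubes with positive $\phi$-mass |

## III. Revisiting the support of the MLE

One might expect the MLE to be sparse whenever a sparse distribution explains the data well. This fails for general mechanisms.

Consider $k$-ary randomized response with a fixed parameter $\epsilon>0$, with $k=n^3$ and $\theta$ uniform. With probability at least $1-1/n$, the reports are distinct. Up to a constant, the log-likelihood is
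$$\sum_i\log\big(1+(e^\epsilon-1)\phi_{Z^i}\big).$$
Its only maximizer is then uniform on the $n$ reported values. Yet every point mass $\phi$ satisfies $\mathcal E(\theta,\phi)\le 2e^\epsilon/n^2$.

So the MLE uses $n$ points where one would do. The cause is that the discreteness of the data produces exact ties. A positive result must use some property of the mechanism that limits such ties.

## IV. The size of the support

### A. Regular noise

**Definition 1 (Regular noise).** A function $K:\mathbb R^d\to(0,\infty)$ with $\int K\,d\mu=1$ is *regular of order $a>0$ with constant $\Lambda$* if the following hold.

- **(N1)** $|\log K(y)-\log K(y')|\le\Lambda|y-y'|$ for all $y,y'$.
- **(N2)** For every cube $Q$ and $z\in\mathcal Z$ there is a polynomial $T_{Q,z}$ of degree at most $\Lambda$, measurable in $z$, with
$$|K(z-x)-T_{Q,z}(x)|\le\Lambda K(z)\,\ell_Q^a\,\omega_Q(z)\qquad(x\in Q).$$
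- **(N3)** For every $\ell\in(s/2,1]$ there is a signed measure $\nu$ on $\mathcal Z$, of total variation at most $\Lambda\ell^{-(a+d)}$, such that $(K\mu)*\nu$ is a probability measure on $\{|y|<\ell\}$.

Condition (N1) is geo-indistinguishability. Condition (N2) limits the singularity at the origin to order $a$. Condition (N3) says that the noise can be inverted down to width $\ell$ at the matching cost.

### B. Main results

**Definition 2 (Complexity).** A cube $Q$ is *heavy* for $\phi$ if $\phi(Q)\sigma_Q\ge1$, and *light* otherwise. The *complexity* $M(\phi)$ is one plus the number of heavy cubes.

For the rest of this section, all $K_i$ are regular with the same $a$ and $\Lambda$, and $n\ge n_0$. The threshold $n_0$ and the positive constants $c,C$ depend only on $d,a,\Lambda$. In particular, they do not depend on $s$, $\mathcal X$ or $\theta$.

**Theorem 1 (Size of the support).** *For every $\theta$, with probability at least $1-n^{-2}$, every MLE $\hat\theta$ satisfies*
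$$\frac{M(\theta)}{C\log^2n}\le m(\hat\theta)\le M(\theta)\log^Cn,\qquad \mathcal E(\theta,\hat\theta)\le C\,m(\hat\theta)\log n .$$
*On the same event, $m(\hat\theta)\le|\operatorname{supp}\hat\theta|\le C\,m(\hat\theta)\log n$ in each of these cases:*

*(i) distinct points of $\mathcal X$ are at distance at least $n^{-1/d}$;*

*(ii) $d=1$ and the mechanisms are geometric or Laplace.*

The bound on $\mathcal E$ involves only the output of the IBU, so the number of surviving cells serves as an error certificate. The next result gives $M(\theta)$ a meaning that does not refer to cubes.

**Theorem 2 (Best trade-off).** *For every $\theta$,*
$$\frac{M(\theta)}{C\log n}\le\inf_\phi\big\{|\operatorname{supp}\phi|+\mathcal E(\theta,\phi)\big\}\le C\,M(\theta),$$
*where $\phi$ ranges over the finitely supported distributions on $\mathcal X$.*

In cases (i) and (ii), the MLE therefore attains this infimum up to logarithmic factors. It does so with no knowledge of $\theta$ and no penalty on its size.

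### C. Three inequalities

Theorem 1 follows from a cycle of three inequalities. The first says that distributions with similar outputs have similar complexity.

**Lemma 1 (Stability).** *For all distributions $\theta,\phi$ on $\mathcal X$ and all $A\ge5^d$,*
$$M(\phi)\le C\Big(A\,M(\theta)+\frac{\mathcal E(\theta,\phi)\log n}{A}\Big).$$

The second says that a sparse MLE cannot overfit much.

**Lemma 2 (Error).** *With probability at least $1-2n^{-3}$, every MLE satisfies $\mathcal E(\theta,\hat\theta)\le C\,m(\hat\theta)\log n$.*

The third is the main step. An arbitrary distribution can have a huge support and small complexity, by using tiny or tightly clustered masses. An MLE does not.

**Theorem 3 (No redundant support).** *With probability at least $1-2n^{-3}$, every MLE satisfies $m(\hat\theta)\le M(\hat\theta)\log^Cn$.*

## V. Geometric and Laplace mechanisms

In this section user $i$ applies the geometric or the Laplace mechanism with $\epsilon_i\in[\epsilon_-,\epsilon_+]$, where $0<\epsilon_-\le\epsilon_+$ are fixed, and $n\ge n_0$.

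**Proposition 1.** *These noises are regular of order $a=1$, with a constant that depends only on $d,\epsilon_-,\epsilon_+$.*

On the line, the conclusions about $\hat\theta$ also cover the truncated geometric mechanism. Clamping a report to a range containing $\mathcal X$ multiplies its likelihood by a factor independent of the secret, so the MLEs do not change.

### A. The number of surviving cells

For $0<\alpha\le d$, call $\theta$ *$\alpha$-dimensional with constant $B$* if $\theta(Q)\le B\ell_Q^\alpha$ for every cube, and at most $B\ell_j^{-\alpha}$ cubes of each level $j$ have positive mass.

**Corollary 1.** *Assume that $d=1$ or that case (i) holds. With probability at least $1-n^{-2}$, every MLE satisfies the following.*

1. *For every $\theta$, $|\operatorname{supp}\hat\theta|\le n^{d/(3d+2)}\log^Cn$.*
2. *If $\theta$ is $\alpha$-dimensional with constant $B$, then $|\operatorname{supp}\hat\theta|$ equals*
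$$\min\{s^{-\alpha},\,n^{\alpha/(2\alpha+d+2)}\}$$
*up to a factor $C_{\alpha,B}\log^Cn$. Here $0^{-\alpha}=\infty$.*
3. *If $\theta$ has $r$ support points, then both $|\operatorname{supp}\hat\theta|$ and $\mathcal E(\theta,\hat\theta)$ are at most $r\log^Cn$.*

The exponent in item 2 is $1/5$ for a population spread over an interval and $1/4$ for one spread over a planar region. It is $1/6$ for a population spread along a fixed network of roads in the plane.

### B. Total variation error

**Corollary 2.** *Let $\mathcal X=\{0,s,\dots,1-s\}^d$ have $k=s^{-d}$ cells, let the noise be geometric, and suppose $\theta_x\le B/k$ for all $x$. Put $k_n=n^{d/(3d+2)}$. With probability at least $1-n^{-2}$, every MLE satisfies*
$$1-\frac{B\,k_n\log^Cn}{\min\{k,n\}}\ \le\ \mathrm{TV}(\hat\theta,\theta)\ \le\ C\sqrt{\log n}\,\Big(\frac k{k_n}\Big)^{(3d+2)/(2d)} .$$

For fixed $B$, the error thus passes from $0$ to $1$ at $k=k_n$, up to logarithmic factors. Above this size, the limit of the IBU empties almost every cell, even if $\theta$ is uniform. An empty cell in the reconstruction is then no evidence that the cell is unpopulated.

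## VI. Related work

Besides [8] and [9], Jiang [11] obtains polylogarithmic sparsity for Gaussian mixtures after randomly reweighting the likelihood. Zhang and Volgushev [12] prove adaptation to finite mixing distributions in Gaussian and Poisson models. For Laplace mixtures on the line, worst-case error rates appear in [13], [14]. The consistency of the IBU is studied in [15].

Polynomial support sizes are familiar under shape constraints. In Gaussian shape-restricted regression, Stein's identity ties the number of pieces to the risk [16]. Our data may be discrete, and Section III shows that such a relation can then fail. For convex densities, the knots of the MLE around a point of positive curvature are $O_P(n^{-1/5})$ apart [17]. That bounds the gaps from above, and does not limit the number of knots.

Several of our tools are borrowed. Adaptive dyadic partitions go back to Birman and Solomjak [18], and the encoding of functions along trees follows [19]. Approximating mixtures by matching moments is used in [20], [13]. The trade-off in Theorem 2 and the union bound in Lemma 2 follow Barron and Cover [21]. Inequality (4) is a standard almost-diagonal estimate [22]. Proving anti-concentration by coupling the data to a nearby law is Chatterjee's method [23]. We use it with exponentially many shifts at once.

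## VII. Conclusion

We have determined, up to logarithmic factors, the support size of the MLE under additive geometric and Laplace noise, on the line and on grids with at most $n$ cells. This quantifies the boundary phenomenon observed in [5] for every original distribution.

Some questions remain. The power of the logarithm is not optimized, and the constants depend on the range of privacy levels. For $d\ge2$ and finer domains, we count occupied finest cubes rather than individual points. We do not cover the truncated planar mechanism, or several reports of one secret. Finally, the results describe the limit of the IBU: its finite iterates have full support, and may behave differently when stopped early.

## References

[1] A. Ghosh, T. Roughgarden and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," STOC, 2009.

[2] M. Andrés, N. Bordenabe, K. Chatzikokolakis and C. Palamidessi, "Geo-indistinguishability: differential privacy for location-based systems," CCS, 2013.

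[3] D. Agrawal and C. Aggarwal, "On the design and quantification of privacy preserving data mining algorithms," PODS, 2001.

[4] R. Agrawal, R. Srikant and D. Thomas, "Privacy preserving OLAP," SIGMOD, 2005.

[5] E. ElSalamouny and C. Palamidessi, "Full convergence of the iterative Bayesian update and applications to mechanisms for privacy protection," arXiv:1909.02961, 2019.

[6] B. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.*, 1983.

[7] Y. Xiong, N. P. Ju and V. Rao, "Statistical properties of nonparametric MLE under Laplace noise," arXiv:2608.25997, 2026.

[8] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[9] Y. Han, Y. Shen and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

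[10] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Suppl. 1, 1984.

[11] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

[12] Y. Zhang and S. Volgushev, "Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures," arXiv:2604.12087, 2026.

[13] F. Gao and A. van der Vaart, "Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures," *Electron. J. Statist.*, 2016.

[14] C. Scricciolo, "Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures," *Stat. Methods Appl.*, 2018.

[15] E. ElSalamouny and C. Palamidessi, "On the consistency and performance of the iterative Bayesian update," arXiv:2508.09980, 2025.

[16] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, 2000.

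[17] P. Groeneboom, G. Jongbloed and J. Wellner, "Estimation of a convex function: characterizations and asymptotic theory," *Ann. Statist.*, 2001.

[18] M. Birman and M. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, 1967.

[19] A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, "Tree approximation and optimal encoding," *Appl. Comput. Harmon. Anal.*, 2001.

[20] S. Ghosal and A. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, 2001.

[21] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, 1991.

[22] M. Frazier and B. Jawerth, "A discrete transform and decompositions of distribution spaces," *J. Funct. Anal.*, 1990.

[23] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, 2019.

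## Appendix

The constants $c,C$ may change from line to line, and $n$ is large. "Polynomial" means a polynomial of degree at most $\Lambda$.

### A. Basic estimates

By (N1), $K_i\le C$. Moreover, $K_i(z-x)$, $K_i(z)$ and $p_i^\phi(z)$ are within constant factors of each other, for all $x\in[0,1]^d$ and all $\phi$.

By the choice of $J$, there are at most $n$ cubes and $J\le C\log n$. Every cube has $\ell_Q>s/2$ and $N_Q\ge2^{-d}\log n$. According to whether $\ell_J\le s$ or not, one of the following holds:

- **(D1)** every finest cube contains at most one point of $\mathcal X$;
- **(D2)** $N_J\le\log n$ and $\sigma_J<1$.

We use (N3) as follows. Given a bounded $f$, a width $\ell$ and a user $i$, put $\psi(z)=\int f(z+y)\,d\nu(y)$. For $x\in\mathcal X$,
$$\int K_i(z-x)\psi(z)\,d\mu(z)\ \text{ is an average of $f$ over }\{y:|y-x|<\ell\}.\tag{2}$$
By Minkowski's inequality, $\|\psi\|_{L^q(\mu)}\le\Lambda\ell^{-(a+d)}\|f\|_{L^q(\mu)}$ for $q=2,\infty$.

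For cubes $Q,R$ with smaller side $\ell_-$ and larger side $\ell_+$, put
$$w(Q,R)=(\ell_-/\ell_+)^{d/2}\big(1+\operatorname{dist}(Q,R)/\ell_+\big)^{-(d+1)} .$$
Counting cubes by distance, and then summing over levels, gives
$$\sum_{Q:\ \ell_Q=\ell}\Big(1+\frac{\operatorname{dist}(Q,R)}{\ell}\Big)^{-(d+1)}\le C,\qquad\sum_{Q:\ \ell_Q\ge\ell}w(Q,R)\le C\Big(\frac{\ell_R}{\ell}\Big)^{d/2}\tag{3}$$
whenever $\ell\ge\ell_R$.

Call a measure $\lambda$ of mass $n$ on $\mathcal Z$ *balanced* if $\int\omega_Q\,d\lambda\le C_*N_Q$ for every cube, where $C_*$ is a large constant. The reports are balanced if $\sum_i\delta_{Z^i}$ is.

**Lemma 3.** *The measure $\sum_ip_i^\phi\mu$ is balanced for every $\phi$, and the reports are balanced with probability at least $1-n^{-3}$. Every balanced $\lambda$ satisfies*
$$\int\omega_Q\omega_R\,d\lambda\le C\sqrt{N_QN_R}\;w(Q,R).\tag{4}$$

*Proof.* The points within distance $r<1$ of $Q$ have $\mu$-measure at most $C(r+\ell_Q)^d$. Where the distance is capped, $\omega_Q\le\ell_Q^{d+1}$. Since $p_i^\phi\le C$, we get $\int\omega_Qp_i^\phi\,d\mu\le C\ell_Q^d$, which is the first claim.

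As $0\le\omega_Q\le1$, it follows that $\mathbf E\exp\sum_i\omega_Q(Z^i)\le e^{CN_Q}$. Markov's inequality, $N_Q\ge2^{-d}\log n$ and a union bound give the second claim.

For (4), let $\ell_R\le\ell_Q$ and $\delta=\operatorname{dist}(Q,R)$. If $\delta\le\ell_Q$, use $\omega_Q\le1$. Otherwise, every $z$ is at distance at least $\delta/2$ from $Q$ or from $R$. The integral is then at most
$$C(\ell_Q/\delta)^{d+1}N_R+C(\ell_R/\delta)^{d+1}N_Q\le CN_R(\ell_Q/\delta)^{d+1}.\qquad\blacksquare$$

**Lemma 4 (Compression).** *For each $m\ge1$ there is a set $\mathcal D_m$ of at most $n^{Cm}$ distributions on $\mathcal X$, each with at most $Cm$ support points, with the following property. If $\phi$ is carried by a family $\mathcal P$ of at most $m$ disjoint cubes, then some $\phi'\in\mathcal D_m$ satisfies, for all $i$ and $z$,*
$$\Big|\frac{p_i^{\phi'}(z)}{p_i^\phi(z)}-1\Big|\le C\sum_{Q\in\mathcal P}\phi(Q)\ell_Q^a\omega_Q(z)+Cn^{-2}.\tag{5}$$
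*Cubes containing at most one point of $\mathcal X$ can be omitted from the sum.*

*Proof.* By Carathéodory's theorem, the restriction of $\phi$ to $Q$ can be replaced by at most $C$ point masses in $Q\cap\mathcal X$ that give the same integral to every polynomial. By (N2), this changes $p_i^\phi(z)$ by at most $2\Lambda K_i(z)\phi(Q)\ell_Q^a\omega_Q(z)$. It changes nothing if $Q\cap\mathcal X$ is a single point.

Next move the points to a fixed $n^{-2}$-net of $\mathcal X$ of size at most $Cn^{2d}$. Round the weights to multiples of $n^{-4}$ with sum one. There are at most $Cn$ points, so by (N1) the relative change in the densities is at most $Cn^{-2}$. There are at most $n^{Cm}$ possible outcomes. ∎

Let $\mathcal P(\phi)$ consist of the maximal cubes among those that are light for $\phi$ or finest. These partition $[0,1)^d$. Each is the unit cube or a child of a heavy cube, so $|\mathcal P(\phi)|\le2^dM(\phi)$.

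A light cube has $\phi(Q)\ell_Q^a<N_Q^{-1/2}$, and a finest cube can be heavy only under (D1). Hence Lemma 4 gives $\phi'\in\mathcal D_{2^dM(\phi)}$ with
$$\Big|\frac{p_i^{\phi'}(z)}{p_i^\phi(z)}-1\Big|\le C\sum_{Q\in\mathcal P(\phi)}N_Q^{-1/2}\omega_Q(z)+Cn^{-2}.\tag{6}$$

### B. Proofs of Lemmas 1 and 2 and of Theorem 2

*Proof of Lemma 1.* Write $\mathcal E=\mathcal E(\theta,\phi)$. Choose a user $i$ whose term in $\mathcal E$ is at most $\mathcal E/n$. The densities are bounded, so $\|p_i^\phi-p_i^\theta\|_{L^2(\mu)}\le C\sqrt{\mathcal E/n}$.

Call a cube $R$ *large* if $\sigma_R\phi(R)\ge2A$. If $\sigma_R\theta(5R)\ge A$, then $5R$ contains a cube of the same level that is heavy for $\theta$. So at most $5^dM(\theta)$ cubes are of this kind.

Let $\mathcal R$ be the set of the remaining large cubes of level $j$. Apply (2) with width $\ell_j$ to the indicator of $\bigcup_{R\in\mathcal R}3R$. The resulting average lies in $[0,1]$, equals $1$ on each $R\in\mathcal R$, and vanishes outside $\bigcup_{R\in\mathcal R}5R$. Integrating it against $\phi-\theta$ gives
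$$\frac{A|\mathcal R|}{\sigma_j}\le\int\psi\,(p_i^\phi-p_i^\theta)\,d\mu\le C\ell_j^{-(a+d)}\sqrt{|\mathcal R|\ell_j^d}\,\sqrt{\mathcal E/n}=\frac{C\sqrt{|\mathcal R|\,\mathcal E}}{\sigma_j}.$$
Thus $|\mathcal R|\le C\mathcal E/A^2$. The number $V$ of large cubes is therefore at most $5^dM(\theta)+C\mathcal E\log n/A^2$.

Every cube that is not large lies in a maximal such cube $S$, and there are at most $1+2^dV$ of these. Since $\sigma_S\phi(S)<2A$, at most $2A\,2^{-\gamma u}$ subcubes $u$ levels below $S$ are heavy for $\phi$. Summing over $u\ge0$ and $S$ gives $M(\phi)\le CA(1+V)$, as required. ∎

*Proof of Lemma 2.* For fixed $\phi$, independence gives
$$\mathbf E\,e^{(L(\phi)-L(\theta))/2}=\prod_i\int\sqrt{p_i^\theta p_i^\phi}\,d\mu\le e^{-\mathcal E(\theta,\phi)/2}.$$
By Markov's inequality and a union bound, with probability at least $1-n^{-3}$,
$$\mathcal E(\theta,\phi)\le L(\theta)-L(\phi)+Cm\log n\qquad\text{for all }m\le n,\ \phi\in\mathcal D_m.\tag{7}$$
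Assume this event and balanced reports.

Apply Lemma 4 to $\hat\theta$ and its finest cubes of positive mass, obtaining $\phi\in\mathcal D_{m(\hat\theta)}$. Under either (D1) or (D2), the right side of (5) has integral at most $C\log n$ against any balanced measure.

Using the reports, and the fact that density ratios are bounded, we get $L(\phi)\ge L(\hat\theta)-C\log n\ge L(\theta)-C\log n$. Using $\sum_ip_i^{\hat\theta}\mu$ and $(\sqrt p-\sqrt q)^2\le|p-q|$, we get $\mathcal E(\hat\theta,\phi)\le C\log n$. The claim follows from (7) and the triangle inequality for $\sqrt{\mathcal E}$. ∎

*Proof of Theorem 2.* Every $\phi$ has $M(\phi)\le1+(J+1)|\operatorname{supp}\phi|$. Lemma 1, with the two distributions exchanged and $A=5^d$, gives the lower bound.

For the upper bound, let $\theta'$ be the compression of $\theta$ in (6). It has at most $CM(\theta)$ support points. Since $(\sqrt p-\sqrt q)^2\le p\,(q/p-1)^2$, inequalities (4) and (3) give
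$$\mathcal E(\theta,\theta')\le C\sum_{Q,R\in\mathcal P(\theta)}w(Q,R)+C\le CM(\theta).\qquad\blacksquare$$

### C. Simultaneous ties are improbable

For a bounded function $G$ on $\mathcal X$, let $\operatorname{err}_Q(G)$ be its uniform distance on $Q\cap\mathcal X$ from the space of polynomials. This is a seminorm.

Let $C_0=\lceil4(\gamma+3)\rceil$. For levels $j_0<j$, put
$$b=\big\lfloor\min\{j-j_0,\ J-j\}/C_0\big\rfloor,\qquad\eta=2^{-b}\sigma_j .$$
Call the pair $(j_0,j)$ *deep* if $2^b\ge\log n$. In this subsection we fix a deep pair.

A *forest* $\mathcal T$ consists of a nonempty set of level-$j$ cubes meeting $\mathcal X$, called *leaves*, together with their ancestors of level at least $j_0$. Let $m_l$ be the number of its cubes of level $l$. Then $m_l$ is nondecreasing in $l$, and $|\mathcal T|=\sum_lm_l$.

Let $\mathcal H$ be the symmetric convex class of functions $G$ on $\mathcal X$ such that

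- $\sup|G|\le n^2$;
- $\operatorname{err}_Q(G)\le2^b\sigma_Q$ for all $Q\in\mathcal T$;
- $\operatorname{err}_Q(G)\le\eta$ for all $Q\in\mathcal T$ of level $j-b$.

Since $\sigma_{j-b}=2^{\gamma b}\sigma_j$ and $2^b\ge\log n$, the following conditions imply $3G\in\mathcal H$ for large $n$:
$$\sup|G|\le Cn,\qquad\operatorname{err}_Q(G)\le C\sigma_Q\ \text{ on }\mathcal T,\qquad\operatorname{err}_Q(G)\le C2^{-(\gamma+2)b}\sigma_Q\ \text{ at level }j-b.\tag{8}$$

**Lemma 5 (Covering).** *There is a set $\mathcal N$ of piecewise polynomial functions with*
$$\log|\mathcal N|\le C(|\mathcal T|+m_{j_0}\log n)$$
*such that every $G\in\mathcal H$ is within $2\eta$ of some member of $\mathcal N$, uniformly on the points of $\mathcal X$ in the leaves.*

*Proof.* Put $l_u=\max\{j-2^ub,\ j_0\}$ for $u=0,\dots,U$, where $U$ is the first index with $l_U=j_0$. Going from $u=U$ down to $u=0$, we choose for each $Q\in\mathcal T$ of level $l_u$ a polynomial $P_Q$ with
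$$\sup_{Q\cap\mathcal X}|G-P_Q|\le\operatorname{err}_Q(G)+\eta .$$
We take $P_Q$ from an $\eta$-net of a ball that contains a best approximation of $G$. The polynomials on $Q\cap\mathcal X$ form a normed space of dimension at most $C$. So a ball of radius $r$ has an $\eta$-net of size at most $(1+2r/\eta)^C$.

For $u=U$, use the ball of radius $2n^2$ around zero. Since $\eta\ge n^{-C}$, there are at most $n^C$ choices per cube.

For $u<U$, let $Q'$ be the ancestor of $Q$ of level $l_{u+1}$. A best approximation on $Q$ is within
$$\operatorname{err}_Q(G)+\operatorname{err}_{Q'}(G)+\eta\le2^{C2^ub}\eta$$
of $P_{Q'}$. Given $P_{Q'}$, there are therefore at most $\exp(C2^ub)$ choices for $P_Q$.

Set $l_{-1}=j$. For $0\le u<U$ we have $l_{u-1}-l_u\ge2^{u-1}b$. Monotonicity of $m_l$ then gives
$$\sum_{u<U}2^ub\,m_{l_u}\le2\sum_{u<U}\ \sum_{l_u\le l<l_{u-1}}m_l\le2|\mathcal T| .$$
This bounds the number of outcomes. The polynomials chosen at level $l_0=j-b$ approximate $G$ within $2\eta$. ∎

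For a fixed distribution $\phi$ on $\mathcal X$, let $\mathcal A(\mathcal T,\phi)$ be the event that the reports are balanced and that some $G$ with $3G\in\mathcal H$ satisfies
$$\sup_{R\cap\mathcal X}(F_\phi+G)=n\qquad\text{for every leaf }R .$$
The function $G$ may depend on the reports.

**Lemma 6 (Anti-concentration).** *The event $\mathcal A(\mathcal T,\phi)$ is contained in a measurable event of probability at most*
$$\exp\big(-c\,b\,m_j+C(|\mathcal T|+m_{j_0}\log n)\big).$$

*Proof.* Write $F=F_\phi$ and $\bar F=\mathbf EF$. By sorting the leaves according to their position modulo $3$, choose a set $\mathcal R$ of at least $3^{-d}m_j$ leaves whose dilates $3R$ are disjoint.

Let $\mathcal V$ be the set of vectors $v=(v_R)_{R\in\mathcal R}$ whose entries are multiples of $5\eta$ in $[0,\sigma_j]$. Then $|\mathcal V|\ge(2^b/5)^{|\mathcal R|}$.

*Step 1: a law for each shift.* Fix $v\in\mathcal V$. For each user, apply (2) with width $\ell_j$ to $f=\frac1n\sum_Rv_R\mathbf 1_{3R}$. We obtain $\psi_i$ with
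$$\int K_i(z-x)\psi_i(z)\,d\mu(z)=\frac{v_R}n\qquad(R\in\mathcal R,\ x\in R\cap\mathcal X),$$
$$\|\psi_i\|_\infty\le CN_j^{-1/2},\qquad\|\psi_i\|_{L^2(\mu)}^2\le C|\mathcal R|/n .$$
Put $c_i=\int\psi_ip_i^\phi\,d\mu$ and $h_i=(\psi_i-c_i)\,p_i^\phi/p_i^\theta$. Under $p_i^\theta$, the function $h_i$ has mean zero and second moment at most $C|\mathcal R|/n$. Also $|h_i|\le\tau$, where $\tau=CN_j^{-1/2}$ does not depend on $v$. Since $N_j\ge2^{C_0b}$, we have $\tau<1$.

Let $P$ be the law of the reports, and let $P_v$ be the product law with densities $p_i^\theta(1+h_i)$. By the Cauchy–Schwarz inequality, every event $\mathcal B$ satisfies
$$P_v(\mathcal B)^2\le P(\mathcal B)\prod_i(1+\mathbf Eh_i^2)\le e^{C|\mathcal R|}P(\mathcal B).\tag{9}$$

*Step 2: a coupling.* Independently for each $i$, keep $\tilde Z^i=Z^i$ with probability $1-\tau$. Otherwise, let $\tilde Z^i$ be a fresh draw $Y^i$ from the density $p_i^\theta(1+h_i/\tau)$, which is at most $2p_i^\theta$. Then $\tilde Z$ has law $P_v$.

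Let $\tilde F$ be $F_\phi$ computed from $\tilde Z$, and let $W=\tilde F-\mathbf E[\tilde F\mid Z]$. By Step 1, for each $R\in\mathcal R$,
$$\tilde F=(1-\tau)F+\tau\bar F+v_R-\sum_ic_i+W\qquad\text{on }R\cap\mathcal X.\tag{10}$$

*Step 3: the remainder is small.* Condition on balanced reports $Z$, and fix $Q\in\mathcal T$. With $T^i_{Q,z}$ the polynomial of (N2) for $K_i$, put
$$r_i(z,x)=\frac{K_i(z-x)-T^i_{Q,z}(x)}{p_i^\phi(z)},\qquad\text{so that}\quad|r_i(z,x)|\le C\ell_Q^a\omega_Q(z)\quad(x\in Q).$$
On $Q$, the function $W$ differs by a polynomial from
$$\sum_i\Big(r_i(\tilde Z^i,x)-\mathbf E[r_i(\tilde Z^i,x)\mid Z]\Big).$$
The summands are conditionally independent and bounded by $C\ell_Q^a\le C\sigma_QN_j^{-1/2}$. By balance, their total conditional variance is at most
$$\tau\sum_i\mathbf E\big[(r_i(Y^i,x)-r_i(Z^i,x))^2\mid Z\big]\le C\tau\ell_Q^{2a}N_Q=C\tau\sigma_Q^2 .$$
Bernstein's inequality bounds the sum by $C\sigma_QN_j^{-1/4}\log n$, except with a probability that can be made any fixed negative power of $n$.

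The polynomial $T^i_{Q,z}/p_i^\phi(z)$ is bounded by $C$ on $Q$. Together with (N1), this shows that $r_i$ is Lipschitz in $x$ with constant $C/\ell_Q\le Cn$. Take a union bound over all $Q\in\mathcal T$ and over an $n^{-C}$-net of each. With conditional probability at least $1/2$,
$$\operatorname{err}_Q(W)\le C\sigma_QN_j^{-1/4}\log n\le C2^{-(\gamma+2)b}\sigma_Q\qquad\text{for all }Q\in\mathcal T.$$
Since $\sup|W|\le Cn$, condition (8) then gives $3W\in\mathcal H$.

*Step 4: counting the shifts.* Let $\mathcal B_v$ be the event that some $G^*\in\mathcal N$ satisfies
$$\Big|\sup_{R\cap\mathcal X}(F-\tau\bar F+G^*)-v_R\Big|\le2\eta\qquad\text{for all }R\in\mathcal R.$$
Given the reports, each $G^*$ fits at most one $v$. Hence $\sum_vP(\mathcal B_v)\le|\mathcal N|$.

Suppose that $Z\in\mathcal A(\mathcal T,\phi)$ with witness $G$, and that $3W\in\mathcal H$. Then
$$G'=(1-\tau)G-W+\Big(\sum_ic_i-(1-\tau)n\Big)$$
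belongs to $\mathcal H$, because each of its three terms belongs to $\frac13\mathcal H$. By (10), on $R\cap\mathcal X$,
$$\tilde F-\tau\bar F+G'=(1-\tau)(F+G-n)+v_R .$$
The supremum of the right side is $v_R$. Replacing $G'$ by its approximation in $\mathcal N$ shows that $\tilde Z\in\mathcal B_v$.

Let $\mathcal A^*$ be the measurable set of reports for which, for every $v$, the conditional probability of $\tilde Z\in\mathcal B_v$ is at least $1/2$. We have shown that $\mathcal A(\mathcal T,\phi)\subseteq\mathcal A^*$. Also $P_v(\mathcal B_v)\ge P(\mathcal A^*)/2$. Summing (9) over $v$ gives
$$(2^b/5)^{|\mathcal R|}\,P(\mathcal A^*)^2\le4e^{C|\mathcal R|}|\mathcal N| .$$
Lemma 5 and $3^{-d}m_j\le|\mathcal R|\le|\mathcal T|$ complete the proof. ∎

### D. Proof of Theorem 3

*Step 1: a union bound.* Let $C_1$ be the constant of the deterministic Step 2 below, and let $C_2$ be a large constant. Consider all integers $M\ge1$, all $\phi\in\mathcal D_{2^dM}$, all deep pairs, and all forests with
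$$m_{j_0}\le C_1M,\qquad b\,m_j>C_2(|\mathcal T|+M\log n).\tag{11}$$
A forest is specified by its cubes of level $j_0$ and by the set of children of each of its cubes. So, for a given pair, at most $(n+1)^{C_1M}2^{2^dT}$ of these forests have size $T$. By Lemma 6, the probability that any of the events $\mathcal A(\mathcal T,\phi)$ occurs is at most
$$(J+1)^2\sum_{M,T\ge1}\exp\big(-(cC_2-C)(T+M\log n)\big)\le n^{-3}$$
if $C_2$ is large enough.

Assume from now on that none of them occurs and that the reports are balanced. Let $\hat\theta$ be any MLE, and put $M=M(\hat\theta)$ and $\mathcal P=\mathcal P(\hat\theta)$. Let $\phi\in\mathcal D_{2^dM}$ be the compression of $\hat\theta$ in (6), and let $G=F_{\hat\theta}-F_\phi$.

*Step 2: quiet cubes.* For a cube $S$, put
$$\kappa(S)=\sum_{Q\in\mathcal P:\ \ell_Q\le\ell_S}\big(1+\operatorname{dist}(Q,S)/\ell_S\big)^{-(d+1)} .$$
Call $S$ *quiet* if $\kappa(S)<2^{-(d+1)}$. By (3), the sum of $\kappa(S)$ over one level is at most $C|\mathcal P|$. So each level has at most $CM$ cubes that are not quiet.

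A *root* is a quiet cube with no quiet proper ancestor. The unit cube is not quiet, so every root has a parent that is not quiet. Hence each level has at most $C_1M$ roots.

Let $R\subseteq S$ be cubes with $S$ quiet. We claim that
$$\sum_{Q\in\mathcal P}w(Q,R)\le C(\ell_R/\ell_S)^{d/2}.\tag{12}$$
For the terms with $\ell_Q>\ell_S$, this is (3). If $\ell_Q\le\ell_S$, quietness gives $\delta:=\operatorname{dist}(Q,S)>\ell_S$. With $\ell_+=\max\{\ell_Q,\ell_R\}\le\ell_S$,
$$w(Q,R)\le\Big(\frac{\ell_R}{\ell_+}\Big)^{d/2}\Big(\frac{\ell_+}\delta\Big)^{d+1}\le\Big(\frac{\ell_R}{\ell_S}\Big)^{d/2}\Big(\frac{\ell_S}\delta\Big)^{d+1}.$$
These terms sum to at most $2^{d+1}\kappa(S)(\ell_R/\ell_S)^{d/2}$, which proves (12).

Put $\rho_i=p_i^\phi(Z^i)/p_i^{\hat\theta}(Z^i)-1$. Then
$$G(x)=\sum_i\rho_i\,\frac{K_i(Z^i-x)}{p_i^\phi(Z^i)},$$
and $\sup|G|\le Cn$. Using (N2), then (6) and (4), and finally (12), we get
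$$\operatorname{err}_R(G)\le C\ell_R^a\sum_i|\rho_i|\,\omega_R(Z^i)\le C\sigma_R\Big(\sum_{Q\in\mathcal P}w(Q,R)+n^{-2}\sqrt{N_R}\Big)\le C\sigma_R\Big(\frac{\ell_R}{\ell_S}\Big)^{d/2}.\tag{13}$$

*Step 3: growth across levels.* Fix a level $j_0$ that has a root of positive $\hat\theta$-mass. For $j\ge j_0$, let $m_j$ count the level-$j$ cubes of positive mass inside the roots of level $j_0$. Put
$$\Sigma_j=M\log n+\sum_{l=j_0}^jm_l,\qquad\text{so that}\quad\Sigma_{j_0}\le CM\log n .$$

Suppose that $(j_0,j)$ is deep, and let $\mathcal T$ be the forest of these cubes down to level $j$. A cube of level $j-b$ lies at least $(C_0-1)b$ levels below its root. Hence (13) implies (8), and $3G\in\mathcal H$.

By (1), $F_\phi+G=F_{\hat\theta}$ has supremum $n$ on every leaf. So $\mathcal A(\mathcal T,\phi)$ occurs, and the second inequality in (11) must fail. That is, $b\,m_j\le C_2\Sigma_j$. For large $n$ we have $b\ge2C_2$, and therefore
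$$\Sigma_j\le(1+2C_2/b)\,\Sigma_{j-1}.$$
Each value of $b$ is taken by at most $2C_0$ levels $j$, and $b\le J$. The product of these factors is thus at most $\exp(C\sum_{b\le J}1/b)\le\log^Cn$.

At most $C\log\log n$ levels $j>j_0$ do not give a deep pair. For these, $m_j\le2^dm_{j-1}$ gives $\Sigma_j\le(1+2^d)\Sigma_{j-1}$. Altogether, $m_J\le\Sigma_J\le M\log^Cn$.

Every finest cube either is not quiet or lies in a root. Summing over $j_0$ gives $m(\hat\theta)\le CM+(J+1)M\log^Cn$, which proves the theorem. ∎

### E. Proof of Theorem 1

Work on the events of Lemma 2 and Theorem 3, which include balance. Write $m=m(\hat\theta)$ and $\mathcal E=\mathcal E(\theta,\hat\theta)$. Let $C_3$ be the exponent in Theorem 3. The three inequalities give
$$m\le M(\hat\theta)\log^{C_3}n\le C\log^{C_3}n\,\Big(A\,M(\theta)+\frac{m\log^2n}A\Big).$$
Take $A=2C\log^{C_3+2}n$. The last term then contributes $m/2$, and moving it to the left gives the upper bound on $m$.

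For the lower bound, apply Lemma 1 with the distributions exchanged and $A=5^d$. Since $M(\hat\theta)\le1+(J+1)m$,
$$M(\theta)\le C\big(M(\hat\theta)+\mathcal E\log n\big)\le Cm\log^2n .$$

It remains to count the support points in a finest cube. Under (D1) there is at most one, so assume (D2).

In case (i), the cube contains at most $(1+\ell_Jn^{1/d})^d\le2^d\log n$ points of $\mathcal X$.

In case (ii), the cube is an interval, and by balance it contains at most $C\log n$ reports. Between consecutive reports, and beyond the extreme ones, $F_{\hat\theta}$ is a positive combination of functions $e^{\pm\epsilon_ix}$. It is strictly convex there, so it takes the value $n$ at most twice. By (1), the mass of $\hat\theta$ in the cube lies on at most $C\log n$ points. ∎

### F. Proofs for Section V

*Proof of Proposition 1.* Condition (N1) is the triangle inequality. Comparing sums with integrals shows that the normalizing constant of $K$ lies between two positive constants, uniformly in $s\le1$.

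For (N2), let $\delta=\operatorname{dist}(z,Q)$ and fix $x_Q\in Q$. If $\delta\le\ell_Q$, take the constant $K(z-x_Q)$. Its error is at most $CK(z)\ell_Q$, and $\omega_Q(z)\ge2^{-(d+1)}$.

If $\delta>\ell_Q$, take the Taylor polynomial of degree $d+1$ at $x_Q$. By the chain rule, the derivatives of $K$ of order $d+2$ are bounded by $CK(y)\min\{\|y\|,1\}^{-(d+1)}$. So the error is at most $CK(z)\ell_Q(\ell_Q/\delta)^{d+1}$, as required.

For (N3), fix a smooth $\chi\ge0$, supported in $\{|y|<1\}$, with $\chi\ge1$ on $\{|y|\le1/2\}$. Let $\zeta$ be the probability measure with $\mu$-density proportional to $\chi(y/\ell)$. Note that $\int\chi(y/\ell)\,d\mu\ge c\ell^d$.

The Fourier transform of $e^{-\epsilon\|y\|}$ is a constant multiple of $\epsilon(\epsilon^2+\|\xi\|^2)^{-(d+1)/2}$. By Poisson summation, the Fourier transforms of $K\mu$ and $\zeta$ are
$$\hat K(\xi)=c'\sum_u\big(\epsilon^2+\|\xi+u\|^2\big)^{-(d+1)/2},\qquad\hat\zeta(\xi)=c''\sum_u\hat\chi\big(\ell(\xi+u)\big),$$
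with $c\le c'\le C$ and $0<c''\le C$. Here $u$ ranges over $(2\pi/s)\mathbb Z^d$, or only $u=0$ if $s=0$.

Let $\Omega=[-\pi/s,\pi/s]^d$, or $\Omega=\mathbb R^d$ if $s=0$. For $\xi\in\Omega$ and $u\ne0$, we have $|\xi+u|\ge|u|/2\ge|\xi|$. Using also $\ell>s/2$, we obtain on $\Omega$, for multi-indices $\beta$ of order $|\beta|\le d+1$,
$$\hat K\ge c(1+|\xi|)^{-(d+1)},\qquad|\partial^\beta\hat K|\le C(1+|\xi|)^{-(d+1)-|\beta|},\qquad|\partial^\beta\hat\zeta|\le C\ell^{|\beta|}(1+\ell|\xi|)^{-(2d+2)}.$$
The first two bounds give $|\partial^\beta(1/\hat K)|\le C(1+|\xi|)^{d+1-|\beta|}$. Since $1+|\xi|\le(1+\ell|\xi|)/\ell$, the Leibniz rule yields
$$|\partial^\beta(\hat\zeta/\hat K)|\le C\ell^{|\beta|-d-1}(1+\ell|\xi|)^{-(d+1)} .$$
Let $g$ be the inverse Fourier transform of $\hat\zeta/\hat K$ over $\Omega$, viewed as a function on $\mathcal Z$. Integration by parts has no boundary terms, by periodicity or by decay. It gives
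$$|g(y)|\le C\ell^{-2d-1}(1+|y|/\ell)^{-(d+1)} .$$
Thus $\nu=g\mu$ has total variation at most $C\ell^{-(d+1)}$, and $(K\mu)*\nu=\zeta$. ∎

*Proof of Corollary 1.* By Theorem 1, it suffices to estimate $M(\theta)$. Here $\sigma_j=\sqrt n\,\ell_j^{1+d/2}$.

1. Level $j$ has at most $\min\{\ell_j^{-d},\sigma_j\}$ heavy cubes. Summing over $j$ gives $M(\theta)\le Cn^{d/(3d+2)}$.

2. In this item, constants may depend on $\alpha$ and $B$. Put $\ell_*=n^{-1/(2\alpha+d+2)}$, which exceeds $(\log n/n)^{1/d}$ for large $n$. Every heavy cube has side at least $c\max\{\ell_*,s\}$. Hence $M(\theta)\le C\max\{\ell_*,s\}^{-\alpha}$.

   Conversely, at level $j$ the cubes of mass at least $\ell_j^\alpha/(2B)$ carry at least half of the mass. There are therefore at least $\ell_j^{-\alpha}/(2B)$ of them, and they are heavy if $\ell_j\ge C\ell_*$. The finest such level gives the matching lower bound. If there is no such level, $M(\theta)\ge1$ suffices.

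3. Each level has at most $r$ heavy cubes, so $M(\theta)\le Cr\log n$. ∎

*Proof of Corollary 2.* Let $U$ be the union of the finest cubes of positive $\hat\theta$-mass. Each has $\theta$-mass at most $3^dB\ell_J^d$, and $\ell_J^d\le\max\{1/k,\log n/n\}$. Theorem 1 and the bound $M(\theta)\le Ck_n$ give $m(\hat\theta)\le k_n\log^Cn$. The lower bound follows from $\mathrm{TV}(\hat\theta,\theta)\ge1-\theta(U)$.

For the upper bound, let $f$ be the sign of $\hat\theta_x-\theta_x$ on $\mathcal X$ and zero elsewhere, so that $\|f\|_{L^2(\mu)}\le1$. With width $\ell=s$, the average in (2) is $f(x)$ itself. As in the proof of Lemma 1,
$$2\,\mathrm{TV}(\hat\theta,\theta)\le Cs^{-(d+1)}\sqrt{\mathcal E(\theta,\hat\theta)/n}.$$
Theorem 1 gives $\mathcal E(\theta,\hat\theta)\le Ck\log n$, and substituting $s=k^{-1/d}$ completes the proof. ∎
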